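# Training Graph Neural Networks on a Single Growing Graph: An Exact Criterion for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning by transference trains a graph neural network (GNN) on increasingly large graphs sampled from a graphon, drawing a new graph at every epoch. A network that actually grows keeps its nodes, so its sampling error persists between epochs. We ask how fast such a network must grow for the weights to converge. Let $\eta_k$ be the step size, $t_k$ the accumulated step size and $n_k$ the number of nodes at epoch $k$. We show that bounded runs converge almost surely, for all graphons and all GNNs with analytic activation and loss, if and only if $\sum_k\eta_kt_k/n_k<\infty$. With constant steps, $k^2\log^{1+\delta}k$ nodes suffice and $k^2\log k$ do not. The proof builds almost conserved quantities for the gradient flow of an arbitrary analytic function.

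## 1. Introduction

Cerviño, Ruiz and Ribeiro [1] train a GNN for a very large graph by taking gradient steps on random graphs of increasing size. They show that the gradient of the graphon loss becomes small. After each epoch, their algorithm discards the graph and samples all nodes again.

This cannot be done when the only data is one network that gains members over time. If one community is overrepresented today, it will be overrepresented for many epochs. The gradient error then keeps its direction, and it can carry the weights along a set of minimizers even though it tends to zero. We therefore ask: *if nodes are added but never redrawn, which growth schedules make the weights converge?*

We answer with a necessary and sufficient condition, $\sum_k\eta_kt_k/n_k<\infty$. Sufficiency holds at every depth, with no regularity of the graphon and no nondegeneracy of the critical points. Necessity already appears with one layer. The comparison with [1] shows that redrawing matters: on one example with $n_k\asymp k^2$, the weights converge when the nodes are redrawn and keep moving when they are kept.

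**Related work.** The closest works are [1] and its predecessor [2], which uses deterministic node positions. They bound gradient norms and do not address convergence of the weights. Transferability bounds such as [3] concern a fixed network.

Convergence of iterates on analytic objectives is usually derived from the Łojasiewicz inequality [4, 5]. Its perturbed versions [6, 7] tolerate gradient errors of order $t^{-1-\delta}$, which here requires polynomially faster growth than $t_k^2$. The stochastic results in [8, 9] assume martingale difference errors, and a growing graph does not produce these. Near our threshold the weights converge along paths of infinite length, so the theorem cannot follow from a length bound.

Our main tool, Lemma 1, is to our knowledge new. It replaces the projection onto a smooth manifold of minimizers used in [10, 11], and it rests on the Lipschitz stratifications of Mostowski and Parusiński [12, 13]. Stratifications are used to study deterministic subgradient sequences in [14, 15]. We also use Hoeffding's projection method [16] and a summation by parts in the style of perturbed test functions [17].

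## 2. Graph and Graphon Neural Networks

Let $\mathbf G_n$ be a graph with adjacency matrix $\mathbf A$ and shift operator $\mathbf S_n=\mathbf A/n$. A GNN with $L$ layers, $K$ filter taps and pointwise activation $\rho$ computes
$$\mathbf X_l=\rho\Big(\sum_{r=0}^{K-1}\mathbf S_n^r\mathbf X_{l-1}\mathbf H_{lr}\Big),\qquad \mathbf X_0=\mathbf x. \tag{1}$$
We collect the coefficients in $H\in\mathbb R^d$ and write $\Phi(\mathbf x;H,\mathbf S_n)$ for the output, which has one feature.

### 2.1. Graphon Neural Networks

A graphon is a symmetric measurable function $\mathbf W:[0,1]^2\to[0,1]$. Its shift operator is $TX(v)=\int_0^1\mathbf W(u,v)X(u)\,du$. Replacing $\mathbf S_n$ by $T$ in (1) defines the graphon neural network $\Phi(X;H,\mathbf W)$.

### 2.2. From Graphons to a Growing Graph

Draw independent uniform points $u_1,u_2,\dots$ in $[0,1]$. Given these, draw independent edges $A_{ij}=A_{ji}\sim\mathrm{Bernoulli}(\mathbf W(u_i,u_j))$ for $i<j$, and set $A_{ii}=0$. This is done once, and $\mathbf G_n$ is the graph on the first $n$ nodes. A graphon signal $X$ gives the graph signal $[\mathbf x]_i=X(u_i)$.

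## 3. Learning on a Growing Graph

Given a finite dataset $\mathcal D$ of signal pairs and a loss $\ell$, the graphon and graph objectives are
$$R(H)=\frac1{|\mathcal D|}\sum_{(X,Y)\in\mathcal D}\int_0^1\ell\big(Y(u),\Phi(X;H,\mathbf W)(u)\big)\,du,$$
$$R_n(H)=\frac1{|\mathcal D|}\sum_{(X,Y)\in\mathcal D}\frac1n\sum_{i=1}^n\ell\big(Y(u_i),[\Phi(\mathbf x;H,\mathbf S_n)]_i\big).$$

**AS1.** The signals in $\mathcal D$ are bounded and measurable.

**AS2.** The functions $\rho$ and $\ell$ are real analytic.

AS2 covers tanh, sigmoid and softplus activations with the squared or logistic loss. Under these assumptions $R$ is real analytic, because its integrand extends holomorphically and boundedly, uniformly in $u$, to a complex neighborhood of any compact set of weights.

For a closed ball $Q\subset\mathbb R^d$, let $\|\cdot\|$ be the Hilbert Sobolev norm on $Q$ of an integer order greater than $d/2+2$, scaled to dominate the $C^2$ norm.

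**Theorem 1.** *Under AS1–AS2 there is a function $I(H,v)$, with $\sup_v\|I(\cdot,v)\|<\infty$ and $\int_0^1I(\cdot,v)\,dv=0$, such that*
$$R_n=R+\frac{J_n}{n}+r_n,\qquad J_n=\sum_{i=1}^nI(\cdot,u_i),\qquad \mathbb E\|r_n\|^2\le \frac C{n^2}. \tag{2}$$

We call $I$ the *node influence*. To leading order, only the node positions contribute to the gradient error.

### 3.1. Algorithm Construction

> **Algorithm 1.** Learning on a single growing graph
>
> 1. Fix initial weights $H_0$.
> 2. For epochs $k=0,1,\dots$
> 3. &emsp; Add nodes until the graph is $\mathbf G_{n_k}$, keeping all earlier nodes and edges.
> 4. &emsp; Set $H_{k+1}=H_k-\eta_k\nabla R_{n_k}(H_k)$.

Line 4 is the full-batch step analyzed in [1].

**AS3.** The schedule is deterministic, $\eta_k\in(0,1]$, $\sum_k\eta_k=\infty$, and $n_k$ is nondecreasing and tends to infinity.

Put $t_k=1+\sum_{l<k}\eta_l$. We call a closed ball *admissible* if, for every $k$, the operator norm of $\nabla^2R$ on it is at most $1/\eta_k$.

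**Definition 1 (Node Exposure).** A node that arrives at epoch $k$ has exposure $w_k=\sum_{l\ge k}\eta_l/n_l$. With $n_{-1}=0$, the sum of the squared exposures of all nodes is
$$\Lambda=\sum_k(n_k-n_{k-1})w_k^2=\sum_{k,l}\frac{\eta_k\eta_l}{\max(n_k,n_l)}. \tag{3}$$

The exposure is the total weight that a node's influence receives during training. From (3),
$$n_kw_k^2\le\Lambda,\qquad \sum_k\eta_kw_k\le\Lambda\le2\sum_k\eta_kw_k. \tag{4}$$
Since $\sum_k\eta_kw_k=\sum_k\eta_k(t_{k+1}-1)/n_k$, the number $\Lambda$ is finite exactly when
$$\sum_k\frac{\eta_kt_k}{n_k}<\infty. \tag{5}$$

### 3.2. Algorithm Convergence

**Theorem 2.** *Assume AS1–AS3 and (5), and let $Q$ be admissible. Almost every run of Algorithm 1 that stays in $Q$ converges to a stationary point of $R$.*

The gradient errors need not be summable, so the proof must use their cancellation. For this we need coordinates that the graphon gradient barely moves. Such coordinates exist however singular the critical set is.

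**Lemma 1.** *Let $f$ be real analytic near a closed ball $Q$. For every linear function $\lambda$ and every $\delta>0$, there are a function $U$ with Lipschitz gradient and a constant $C$ such that, on $Q$,*
$$|U-\lambda|\le\delta,\qquad |\langle\nabla U,\nabla f\rangle|\le C|f|.$$

Any Lipschitz $U$ satisfies the second bound with $|\nabla f|$ in place of $|f|$. The improvement matters because the excess loss is summable along the run.

The converse concerns flat directions of $R$ that node sampling can tilt.

**Definition 2 (Sliding Minimizer).** A critical point $p$ of $R$ is a sliding minimizer if:

1. Near $p$, the critical set is a smooth manifold $M$, along which $\nabla^2R$ is positive semidefinite with kernel $TM$.
2. For some $\tau\in T_pM$, the function $v\mapsto\langle\tau,\nabla I(p,v)\rangle$ is not almost everywhere zero.

**Theorem 3.** *Assume AS1–AS3. Let $\mathcal S$ be the set of sliding minimizers in the interior of an admissible ball.*

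*(a) If (5) fails, then $H_k$ converges to a point of $\mathcal S$ with probability zero.*

*(b) If $\sum_k\eta_k/\sqrt{n_k}=\infty$, then almost every run that converges to a point of $\mathcal S$ has $\sum_k|H_{k+1}-H_k|=\infty$.*

Together with the second example of Section 4, these theorems answer our question.

**Corollary 1.** *For a schedule satisfying AS3, condition (5) is equivalent to the following property. For every problem satisfying AS1–AS2, every $H_0$ and every admissible ball $Q$, almost every run that stays in $Q$ converges.*

For constant steps and $n_k\asymp k^2\log^\gamma k$, convergence is guaranteed exactly when $\gamma>1$. For $1<\gamma\le2$, convergence to a sliding minimizer occurs along a path of infinite length. For $\eta_k\asymp k^{-b}$ with $0\le b<1$ and $n_k\asymp k^a$, the condition is $a>2(1-b)$.

For comparison, we record a statement of a standard type for the sampling scheme of [1].

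**Proposition 1.** *Assume AS1–AS3, but draw an independent graph at each epoch. Let $Q$ be admissible. Suppose that, for each critical value $R^*$ on $Q$, we have $|R-R^*|\le C|\nabla R|^2$ at the points of $Q$ where $R$ is close to $R^*$. If $\sum_k\eta_k/n_k<\infty$, then almost every run that stays in $Q$ converges.*

## 4. Examples

Both examples have one layer, two taps $h=(h_0,h_1)$, one data pair and the loss $\ell(y,z)=\frac12(y-z)^2$. Let $\varphi_h(u)$ be the loss at $u$, and let $\varphi_h'(u)$ be its derivative with respect to the preactivation $h_0X(u)+h_1TX(u)$. The construction in Appendix A gives
$$I(h,v)=\varphi_h(v)+h_1X(v)\,(T\varphi_h')(v)+\text{a function of }h. \tag{6}$$

**Two communities.** Take two equal blocks, with edge probability $\alpha$ inside blocks and $\alpha'\ne\alpha$ across. Let $X=1$, let $Y=\pm1$ be the block label, and take $\rho=\tanh$ and $\eta_k\le1/2$. Then
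$$R(h)=\tfrac12+\tfrac12\tanh^2\big(h_0+\tfrac{\alpha+\alpha'}2h_1\big).$$
The critical set is a line, on which $I(h,v)=-h_1(\alpha-\alpha')Y(v)/2$. Every critical point is therefore a sliding minimizer. Any limit of the weights must be critical, because the gradient errors vanish locally uniformly. So if (5) fails, the weights almost surely have no limit. They are driven by the imbalance between the two block sizes.

**Bounded weights that do not settle.** Take
$$\mathbf W(u,v)=\tfrac12+\tfrac18\sin2\pi(u+v),\quad X(u)=\tfrac18\cos2\pi u,\quad Y=2,\quad \rho(z)=\log\frac{1+e^z}2.$$
Appendix E proves the following facts.

- Every ball is admissible, and the weights are almost surely bounded.
- The critical set consists of a nondegenerate maximum at the origin and an ellipse of sliding minimizers.
- For every $\delta>0$, some $H_0$ makes the run stay away from the origin with probability at least $1-\delta$.

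If (5) fails, the weights are thus bounded and have no limit with probability at least $1-\delta$. Distinct weights give distinct outputs here, so the predictions also fail to converge. This happens, for instance, with $\eta_k=1$ and $n_k=(k+1)^2$. With the same schedule and redrawn graphs, Proposition 1 gives almost sure convergence.

## 5. Conclusion

On a graph that keeps its nodes, convergence of bounded training runs is guaranteed exactly when the node exposures are square summable. For constant steps this requires slightly more than quadratic growth. The criterion is exact over the class of analytic problems, and an individual problem may need less. The proof does not cover ReLU activations.

## Appendix A. Proof of Theorem 1

Regard each quantity $z_i$ computed at node $i$ as a function of $H\in Q$. Our Sobolev space is a Hilbert space and an algebra, and smooth functions act on it by composition, preserving bounded sets. Hence all these quantities are bounded in norm, uniformly in $n$.

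Let $Z$ be the graphon counterpart of $z$. We show by induction along the computation that
$$z_i=Z(u_i)+\frac1n\sum_{j\ne i}\kappa(u_i,u_j,A_{ij})+O(1/n). \tag{7}$$
Here $\kappa$ is bounded, does not depend on $n$, and has mean zero given $u_i$. The error bound holds in $L^q$ for every finite $q$. Signals and weights satisfy (7) with $\kappa=0$.

*Pointwise operations.* The middle term of (7) is $O(n^{-1/2})$ in every $L^q$, since its summands are independent and centered given $u_i$. By Taylor's formula, a smooth function of finitely many quantities satisfying (7) also satisfies (7). The new $\kappa$ is given by the chain rule.

*Shifts.* Substitute (7) into $z_i'=n^{-1}\sum_jA_{ij}z_j$. For distinct $i,j,l$, put
$$b(u_i,u_l)=\mathbb E[A_{ij}\kappa(u_j,u_l,A_{jl})\mid u_i,u_l],\qquad B_{jl}=A_{ij}\kappa(u_j,u_l,A_{jl})-b(u_i,u_l).$$
The function $b$ has mean zero given $u_i$. The terms with $l=i$ contribute $O(1/n)$, so
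$$z_i'=TZ(u_i)+\frac1n\sum_{j\ne i}\big[A_{ij}Z(u_j)-TZ(u_i)+b(u_i,u_j)\big]+\frac1{n^2}\sum_{j,l}B_{jl}+O(1/n).$$

Reveal node $i$ first, and then the other nodes in order, each with its edges to the revealed nodes. The sums $\sum_{l<j}(B_{jl}+B_{lj})$ are martingale differences in $j$. Given $(u_i,u_j,A_{ij})$, each is a sum of independent, centered, bounded terms, so it is $O(\sqrt n)$ in $L^q$. Burkholder's inequality in Hilbert space gives $\sum_{j,l}B_{jl}=O(n)$ in $L^q$. This proves (7) for $z'$.

*The final average.* Apply the same calculation to the nodewise loss, with $A_{ij}$ replaced by $1$ and no distinguished node $i$. This gives (2) with $I(\cdot,v)=Z(v)-\int Z+b(v)$. ∎

## Appendix B. Proof of Lemma 1

We use three published results.

**Lipschitz stratification [12, 13].** A compact subanalytic set $\mathcal X$ has a finite filtration $\emptyset=\mathcal X^{-1}\subset\mathcal X^0\subset\dots\subset\mathcal X$ by closed subanalytic sets, where $\mathcal X^j\setminus\mathcal X^{j-1}$ is empty or a smooth $j$-dimensional manifold. The components of these manifolds are the strata. Finitely many prescribed compact subanalytic subsets can be made unions of strata. Let $P_x$ project onto the tangent space of the stratum through $x$, and set $\operatorname{dist}(x,\emptyset)=1$. Then:

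- (L1) $|P_x-P_y|\operatorname{dist}(x,\mathcal X^{j-1})\le C|x-y|$ for $x,y\in\mathcal X^j\setminus\mathcal X^{j-1}$.
- (L2) Every Lipschitz vector field on $\mathcal X^{j-1}$ tangent to the strata extends to such a field on $\mathcal X$.

**Short arcs [18].** A bounded subanalytic set is a finite union of pieces, in each of which any two points $x,y$ are joined by a piecewise smooth arc of length at most $C|x-y|$.

**Whitney extension [19].** Let $G$ be a Lipschitz vector field on a bounded set $E$, with $|\langle G(x),y-x\rangle|\le C|x-y|^2$ for $x,y\in E$. Then some globally defined function $\phi$ with bounded Lipschitz gradient has $\phi=0$ and $\nabla\phi=G$ on $E$.

Let $\mathcal X\subset\mathbb R^{d+1}$ be the union of $Q\times\{0\}$ and the graph of $f|_Q$. Stratify it so that both sets are unions of strata.

*Step 1: normal components are Lipschitz.* Let $V$ be a Lipschitz field on $\mathcal X$ that is tangent to the strata on $\mathcal X^{j-1}$. We claim that $V^\perp(x)=V(x)-P_xV(x)$ is Lipschitz on $\mathcal X^j$.

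Subtracting the extension given by (L2) does not change $V^\perp$. We may therefore assume that $V=0$ on $\mathcal X^{j-1}$, so that $|V(x)|\le C\operatorname{dist}(x,\mathcal X^{j-1})$. This handles pairs with a point in $\mathcal X^{j-1}$. For the other pairs, (L1) gives
$$|V^\perp(x)-V^\perp(y)|\le|P_x-P_y|\,|V(x)|+|V(x)-V(y)|\le C|x-y|.$$

*Step 2: making a gradient tangent.* Split each $\mathcal X^j\setminus\mathcal X^{j-1}$ into pieces with short arcs. List all pieces as $\mathcal Y_1,\dots,\mathcal Y_N$ in order of increasing $j$, and put $E_i=\mathcal Y_1\cup\dots\cup\mathcal Y_i$. Start with $U_0(x,s)=\lambda(x)$.

Suppose $\nabla U_{i-1}$ is Lipschitz and is tangent to the strata on $E_{i-1}$. Let $\mathcal Y_i\subset\mathcal X^j\setminus\mathcal X^{j-1}$. By Step 1, the field $G=(\nabla U_{i-1})^\perp$ is Lipschitz on $E_i$, and it vanishes on $E_{i-1}$. Whitney's condition therefore holds whenever $x$ or $y$ lies in $E_{i-1}$.

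For $x,y\in\mathcal Y_i$, take a short arc $\gamma$ from $x$ to $y$. Since $G(\gamma)$ is orthogonal to $\gamma'$,
$$|\langle G(x),y-x\rangle|=\Big|\int\langle G(x)-G(\gamma),\gamma'\rangle\Big|\le C|x-y|^2.$$
Let $\phi$ be the Whitney extension from $E_i$, and set
$$U_i=U_{i-1}-\frac\delta N\tanh\frac{N\phi}\delta.$$
On $E_i$ we have $\nabla U_i=\nabla U_{i-1}-G$, which is tangent. After $N$ steps, $|U_N-\lambda|\le\delta$, and $\nabla U_N$ is Lipschitz and tangent to every stratum.

*Step 3: comparing the two sheets.* Put $U(x)=U_N(x,0)$. Tangency gives
$$\partial_sU_N(x,0)=0,\qquad \partial_sU_N(x,f(x))=\langle\nabla_xU_N(x,f(x)),\nabla f(x)\rangle.$$
The gradients of $U_N$ at $(x,0)$ and $(x,f(x))$ differ by at most $C|f(x)|$, and $\nabla f$ is bounded. Hence $|\langle\nabla U(x),\nabla f(x)\rangle|\le C|f(x)|$. ∎

## Appendix C. Proofs of Theorem 2 and Proposition 1

**Preliminaries.** Put $\varepsilon_k=\sup_{n\ge n_k}(\|J_n\|/n+\|r_n\|)$. This sequence is nonincreasing and bounds the gradient error on $Q$ at epoch $k$. Doob's inequality for the reverse martingale $J_n/n$, together with summation of the bound on $r_n$ in (2), gives
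$$\mathbb E\varepsilon_k^2\le C/n_k. \tag{8}$$
In particular, $\varepsilon_k\to0$ almost surely.

Write $g_k=|\nabla R(H_k)|$. While the run is in $Q$, admissibility and the descent lemma give
$$R(H_{k+1})\le R(H_k)-\tfrac12\eta_kg_k^2+\tfrac12\eta_k\varepsilon_k^2. \tag{9}$$

For $U$ with Lipschitz gradient, put $\Gamma_n=\langle\nabla U,\nabla J_n\rangle$. Its supremum and Lipschitz constant on $Q$ are at most $C\|J_n\|$. Taylor's formula gives
$$U(H_k)-U(H_{k+1})=\frac{\eta_k}{n_k}\Gamma_{n_k}(H_k)+\eta_k\langle\nabla U,\nabla R\rangle(H_k)+O\big(\eta_k(\|r_{n_k}\|+g_k^2+\varepsilon_k^2)\big). \tag{10}$$
Whenever $w_k-w_{k+1}=\eta_k/n_k$ for $m\le k\le N$, summation by parts gives
$$\begin{aligned}\sum_{k=m}^N\frac{\eta_k}{n_k}\Gamma_{n_k}(H_k)={}&w_m\Gamma_{n_m}(H_m)+\sum_{k=m+1}^Nw_k(\Gamma_{n_k}-\Gamma_{n_{k-1}})(H_k)\\&+\sum_{k=m}^{N-1}w_{k+1}\big[\Gamma_{n_k}(H_{k+1})-\Gamma_{n_k}(H_k)\big]-w_{N+1}\Gamma_{n_N}(H_N).\end{aligned} \tag{11}$$
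The weights $H_k$ depend only on the first $n_{k-1}$ nodes and their edges. So the second term on the right, stopped when the run leaves $Q$, is a martingale.

Finally, $R$ has finitely many critical values on $Q$. By the Łojasiewicz inequality [4] and compactness, there are $c>0$ and $\theta\in(1/2,1)$ such that, for each critical value $R^*$,
$$|\nabla R|^2\ge2c|R-R^*|^{2\theta} \tag{12}$$
at all points of $Q$ where $R$ is close enough to $R^*$. Put $a=1/\theta>1$.

Now assume (5) and work on the event that the run stays in $Q$. Constants in pathwise bounds may be random.

*Step 1: the excess loss is summable.* By (5) and (8), $\sum\eta_kt_k\varepsilon_k^2<\infty$ almost surely. Since $\varepsilon_k$ is nonincreasing and $\sum_{l<k}\eta_lt_l\ge(t_k^2-1)/3$, we get $\varepsilon_k\le C/t_k$.

By (9), $R(H_k)$ converges and $\sum\eta_kg_k^2<\infty$. The limit $R^*$ is thus a critical value. For $y_k=R(H_k)-R^*$ and large $k$, (9) and (12) give
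$$y_{k+1}\le y_k-c\eta_k|y_k|^{2\theta}+C_1\eta_kt_k^{-2}.$$
Choose $B_0$ so that $cB^{2\theta}-C_1\ge aB$ for all $B\ge B_0$.

If $y_k\le-B_0t_k^{-a}$ at a late epoch, then $y$ is nonincreasing from that epoch on, which contradicts $y_k\to0$.

For the upper bound, fix a large $k_0$ and put $B=\max(B_0,y_{k_0}t_{k_0}^a)$, so that $Bt_{k_0}^{-a}$ is small. The map $y\mapsto y-c\eta_k|y|^{2\theta}$ is increasing near zero. Hence, for $k\ge k_0$, the bound $y_k\le Bt_k^{-a}$ implies
$$y_{k+1}\le Bt_k^{-a}-aB\eta_kt_k^{-2}\le Bt_{k+1}^{-a}.$$
We conclude that
$$|y_k|\le Ct_k^{-a},\qquad \sum_k\eta_k|y_k|<\infty. \tag{13}$$

*Step 2: a weighted gradient bound.* Fix $b\in(1,a)$ and set
$$\omega_k=t_k+\min(n_kw_k,\;t_k^b).$$
This sequence is nondecreasing, because $n_{k+1}w_{k+1}\ge n_kw_k-\eta_k$. By (4), (5) and (8), $\sum\eta_k\omega_k\varepsilon_k^2<\infty$ almost surely.

By (13), $|y_k|\le C\omega_k^{-a/b}$. So $\sum(\omega_k-\omega_{k-1})|y_k|<\infty$ and $\omega_ky_{k+1}\to0$. Multiplying (9) by $\omega_k$ and summing by parts gives
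$$\sum_k\eta_k\omega_k(g_k+\varepsilon_k)^2<\infty. \tag{14}$$

*Step 3: the series (11) converges.* Take $m=0$ and let $N\to\infty$. The martingale has variance at most $C\Lambda$, so it converges.

The Hilbert-valued martingale $\sum_kw_k(J_{n_k}-J_{n_{k-1}})$ converges for the same reason. Since $w_k\downarrow0$, Kronecker's lemma gives $w_N\|J_{n_N}\|\to0$. The last term of (11) therefore vanishes.

By Cauchy–Schwarz, the absolute values in the third term sum to at most
$$C\sum_kw_k\|J_{n_k}\|\eta_k(g_k+\varepsilon_k)\le C\Big(\sum_k\eta_k\omega_k(g_k+\varepsilon_k)^2\Big)^{1/2}\Big(\sum_k\frac{\eta_kw_k^2\|J_{n_k}\|^2}{\omega_k}\Big)^{1/2}.$$
The first factor is finite by (14). By (4), the last sum has expectation at most
$$C\sum_k\frac{\eta_kn_kw_k^2}{\omega_k}\le C\sum_k\eta_k(w_k+\Lambda t_k^{-b})<\infty.$$

*Step 4: conclusion.* Apply Lemma 1 to $R-R^*$ for each critical value $R^*$, each coordinate function $\lambda$, and $\delta=1,\frac12,\frac13,\dots$. This gives a countable deterministic family, so Step 3 holds for all its members at once.

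Take a member $U$ that belongs to the limiting critical value. In (10), the first term forms a convergent series by Step 3. The second is absolutely summable by Lemma 1 and (13). The remainder is summable by (2) and Step 1. Hence $U(H_k)$ converges.

The upper and lower limits of each coordinate of $H_k$ therefore differ by at most $2\delta$, for every $\delta$. So $H_k$ converges. The limit is stationary because $\sum\eta_kg_k^2<\infty$ and $\sum\eta_k=\infty$. ∎

**Proof of Proposition 1.** Let $\varepsilon_k$ now be $\|J_{n_k}\|/n_k+\|r_{n_k}\|$, computed on the graph of epoch $k$. Then (8)–(10) still hold, and $\sum\eta_k\varepsilon_k^2<\infty$. By (9), $R(H_k)$ converges to a critical value and $\sum\eta_kg_k^2<\infty$. The hypothesis gives $\sum\eta_k|y_k|<\infty$. The stopped series $\sum_k(\eta_k/n_k)\Gamma_{n_k}(H_k)$ is now itself a martingale, with variance at most $C\sum\eta_k^2/n_k$. Step 4 applies. ∎

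## Appendix D. Proof of Theorem 3

Fix $p\in\mathcal S$, with $M$ and $\tau$ as in Definition 2. Let $\pi$ be the nearest-point projection onto $M$, and use (10) and (11) with $U(H)=\langle\tau,\pi(H)\rangle$.

The vector $\nabla U(H)$ is tangent to $M$ at $\pi(H)$, and $\nabla U(p)=\tau$. Writing $\Delta(H)=\operatorname{dist}(H,M)$, we also have
$$\nabla R(H)=\nabla^2R(\pi(H))\,(H-\pi(H))+O(\Delta(H)^2).$$
Hence, on a small closed ball $\mathcal B$ around $p$ and for some $c\in(0,1]$,
$$|\nabla R|\le C\Delta,\qquad|\langle\nabla U,\nabla R\rangle|\le C\Delta^2,\qquad\Delta(H-\eta_k\nabla R(H))\le(1-c\eta_k)\Delta(H). \tag{15}$$
Shrinking $\mathcal B$, we may assume that $\langle\nabla U(H),\nabla I(H,u_1)\rangle$ has variance at least $\sigma^2>0$ for all $H\in\mathcal B$. The interiors of countably many such balls cover $\mathcal S$, so it suffices to treat one.

Let $E$ be any event on which $H_k$ converges to an interior point of $\mathcal B$, and fix $\delta>0$. For large $m_0$, the event
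$$E'=E\cap\{H_k\in\mathcal B\text{ and }|H_k-H_{m_0}|\le\delta\text{ for all }k\ge m_0\}$$
has probability at least $\mathbb P(E)/2$. Let $\chi_k$ indicate that these two conditions hold at epochs $m_0,\dots,k$. Constants below do not depend on $m_0$ or $\delta$.

Let $D_k$ be the $L^2$ norm of $\chi_k\Delta(H_k)$. By (8) and (15), for some constant $C_2$,
$$D_{k+1}\le(1-c\eta_k)D_k+cC_2\eta_kn_k^{-1/2}.$$
The bounded sequence $F_k=(D_k-C_2n_k^{-1/2})_+$ then satisfies
$$F_{k+1}\le(1-c\eta_k)F_k+C_2(n_k^{-1/2}-n_{k+1}^{-1/2}).$$
Summing gives
$$D_k\le C_2n_k^{-1/2}+F_k,\qquad\sum_k\eta_kF_k<\infty. \tag{16}$$

**Part (a).** Fix $\nu>0$. For a window $[m,N]$, let $w_k=\sum_{l=k}^N\eta_l/n_l$. Let
$$c_i=\sum_{m\le k\le N,\ n_k\ge i}\frac{\eta_k}{n_k}$$
be the exposure of node $i$ in this window.

Since (5) fails, $(\sum_ic_i^2)^{1/2}$ tends to infinity with $N$. Each added epoch increases it by at most $n_m^{-1/2}$. We can thus choose $N=N(m)$ so that $\sum_ic_i^2\to\nu$ as $m\to\infty$. As in (4),
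$$n_kw_k^2\le\nu+o(1),\qquad\sum_{k=m}^N\eta_kw_k\le\nu+o(1),\qquad\max_ic_i=w_m\to0.$$

Sum (10) over the window. The left side tends to zero in $L^1(E')$, by convergence of the run. By (2), (8), (15) and (16), the last two terms contribute at most $C(w_m+\sum_{k\ge m}\eta_kF_k)=o(1)$. So the left side of (11) tends to zero in $L^1(E')$.

On the right side of (11), the last term is zero. The third term has $L^1(E')$ norm at most
$$C\sum_{k=m}^N\eta_kw_k\sqrt{n_k}\,(D_k+n_k^{-1/2})\le C\nu+o(1).$$

In the first two terms, replace $H_m$ and $H_k$ by $H_{m_0}$. On $E'$, the first changes by at most $C\delta w_m\|J_{n_m}\|$. The change in the second agrees on $E'$ with the martingale obtained by inserting the factors $\chi_k$, whose variance is at most $C\delta^2\sum_ic_i^2$. Both changes are therefore at most $C\delta\sqrt\nu+o(1)$ in $L^1(E')$. After the replacement, the two terms add up to
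$$Z_m=\sum_ic_i\langle\nabla U(H_{m_0}),\nabla I(H_{m_0},u_i)\rangle.$$
Consequently,
$$\limsup_m\mathbb E\big[|Z_m|;E'\big]\le C(\delta\sqrt\nu+\nu).$$

Condition on the first $n_{m_0}$ nodes and their edges. These determine $H_{m_0}$, and their contribution to $Z_m$ tends to zero. When $H_{m_0}\in\mathcal B$, Lindeberg's theorem shows that $Z_m$ converges in law to a centered Gaussian of variance at least $\nu\sigma^2$. Splitting $E'$ according to whether $|Z_m|\le\zeta\sqrt\nu$ gives, for every $\zeta>0$,
$$\tfrac12\mathbb P(E)\le\mathbb P(E')\le\frac\zeta\sigma+\frac{C(\delta+\sqrt\nu)}\zeta.$$
Let $\delta,\nu\to0$ and then $\zeta\to0$. This proves $\mathbb P(E)=0$.

**Part (b).** By (a), we may assume (5), so $\sum\eta_k/n_k<\infty$. Let $E$ also require that the path length be at most a given integer. By (10), (15) and (16),
$$\sum_k\frac{\eta_k}{n_k}\,\mathbb E\big[|\Gamma_{n_k}(H_k)|;E'\big]<\infty.$$
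Since $\sum\eta_k/\sqrt{n_k}=\infty$, the quantity $n_k^{-1/2}\mathbb E[|\Gamma_{n_k}(H_k)|;E']$ tends to zero along a subsequence. Replacing $H_k$ by $H_{m_0}$ changes it by at most $C\delta$. The conditional central limit theorem then gives $\mathbb P(E)/2\le\zeta/\sigma+C\delta/\zeta$, as above. So $\mathbb P(E)=0$. ∎

## Appendix E. Proof of Corollary 1

Theorem 2 gives sufficiency. For necessity, by Theorem 3(a) it remains to verify the three facts about the second example.

*Critical points.* We have $TX(u)=\frac1{128}\sin2\pi u$. The preactivation is therefore $\sqrt q\cos(2\pi u-\vartheta)$ for some phase $\vartheta$, where $q=h_0^2/8^2+h_1^2/128^2$.

Write $\rho(z)=z/2+\psi(z)$ with $\psi(z)=\log\cosh(z/2)$, and put $\varphi(z)=\frac12(2-\rho(z))^2$. The even part of $\varphi$ is $G(z^2)=z^2/8+\frac12(2-\psi(z))^2$, and
$$G'(z^2)=\frac18-\frac{\tanh(z/2)}{2z}+\frac{\psi(z)}{z}\cdot\frac{\tanh(z/2)}4.$$
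For $z>0$, the ratio $\tanh(z/2)/z$ has negative derivative, while $\psi(z)/z$ and $\tanh(z/2)$ are positive and increasing. So $G'$ increases from $-1/8$ to $1/4$ with positive derivative.

It follows that $R(h)=\int_0^1G(q\cos^22\pi u)\,du$, as a function of $q$, has negative slope at $0$ and a single critical point $q^*>0$, which is a nondegenerate minimum. Thus the origin is a nondegenerate maximum of $R$. The remaining critical points form the ellipse $q=q^*$, which satisfies the first condition of Definition 2.

*The minimizers are sliding.* The second term of (6) is a trigonometric polynomial in $v$ of degree at most two, and so are its derivatives in $h$. The first term is $\varphi(\sqrt{q^*}\cos(2\pi v-\vartheta))$. Suppose $\partial_\vartheta I$ vanished for almost every $v$ at some point of the ellipse. Then the first term would be a trigonometric polynomial, so $\varphi$ would be a polynomial. This is impossible, since $\varphi$ is nonconstant and has a finite limit at $-\infty$.

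*Admissibility and boundedness.* Put $\mathbf z_i=([\mathbf x]_i,[\mathbf S_n\mathbf x]_i)$, so that $R_n(h)=n^{-1}\sum_i\varphi(\langle h,\mathbf z_i\rangle)$. We have $|\mathbf z_i|^2\le1/32$ and $|\varphi''|\le2$. Thus $\nabla R_n$, and likewise $\nabla R$, is $\frac1{16}$-Lipschitz, and every ball is admissible.

The behavior of $\varphi'$ at $\pm\infty$ gives $2z\varphi'(z)-\varphi'(z)^2/32\ge z_+^2-C$. Hence
$$|H_{k+1}|^2\le|H_k|^2-\eta_k\Big(\frac1{n_k}\sum_i\langle H_k,\mathbf z_i\rangle_+^2-C\Big).$$
By Hoeffding's inequality and a finite net of the unit circle, the bound $n^{-1}\sum_i\langle h,\mathbf z_i\rangle_+^2\ge c|h|^2$ holds for all $h$, except with probability exponentially small in $n$. By Borel–Cantelli it holds at all late epochs. The same is true for redrawn graphs with $n_k\ge k$. From then on $|H_k|$ cannot increase when it is large, so the run is bounded.

*Avoiding the origin.* Choose $r>0$ such that $\langle h,\nabla R(h)\rangle<0$ for $r\le|h|\le2r$. By (8), there is an epoch $k_0$ such that, with probability at least $1-\delta$, every $n\ge n_{k_0}$ satisfies $\langle h,\nabla R_n(h)\rangle\le0$ on this annulus and $|\nabla R_n(0)|\le r/2$. At every epoch,
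$$|H_{k+1}|\ge\tfrac{15}{16}|H_k|-|\nabla R_{n_k}(0)|.$$
On that event, the set $\{|h|\ge r\}$ is therefore invariant after epoch $k_0$. Since $|\nabla R_n(0)|\le1$ always, taking $|H_0|$ large ensures $|H_{k_0}|\ge r$. ∎
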